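# A Sharp Tolerance Threshold for the Boosted Lasso

Claude

*Autonomous unpublished manuscript*

**Summary.** The Boosted Lasso (BLasso) adds backward steps to Boosting, and a tolerance decides which of them are taken. We determine how large the tolerance can be before the statistical guarantees of the Lasso are lost. Write it as $\rho\lambda\epsilon$, where $\lambda$ is the current regularization parameter and $\epsilon$ the step size. Consider a fixed design with normalized columns, a smooth Lipschitz convex loss and a risk minimizer of bounded $L_1$ norm, and let $\delta\asymp\sqrt{\log p/n}$. With small steps and a suitable stopping level, the gradient form of BLasso has excess risk $O(\delta)$ for $0<\rho<1$. Its worst-case excess risk has exact order $\delta\log(1/\delta)$ for $\rho=1$ and $\delta^{1/\rho}$ for $1<\rho\le2$. The lower bounds extend beyond BLasso. No procedure attains the rate $\delta$ on all these problems if it admits base learners greedily, changes one coefficient at a time and never moves uphill on the training loss. For Gaussian least squares the transition is a jump. BLasso has the fast rate $s\log p/n$ under a compatibility condition when $0<\rho<1$. At $\rho=1$, with small steps, its whole path can have error at least of order $\sqrt{\log n/n}$ under the same condition, with $s=2$.

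**Keywords:** Backward Step; Boosting; Early Stopping; Lasso; Lower Bound; Phase Transition.

## 1. Introduction

The Lasso (Tibshirani, 1996) regularizes through an explicit $L_1$ penalty, and its prediction error is well understood. With $n$ observations and $p$ base learners, it attains the rate $\sqrt{\log p/n}$ for targets of bounded $L_1$ norm. In least squares, it attains $s\log p/n$ for $s$-sparse targets under a compatibility condition (Bickel et al., 2009; van de Geer and Bühlmann, 2009).

Boosting and Forward Stagewise Fitting (FSF) regularize through small steps and early stopping. Their paths often resemble the Lasso path (Efron et al., 2004; Hastie et al., 2007), but their guarantees are weaker. For general convex losses, the analysis of Zhang and Yu (2005) gives the rate $n^{-1/4}$.

Zhao and Yu (2004) attributed the difference between the paths to the inability of Boosting to undo its early choices. Their Boosted Lasso (BLasso) takes a backward step whenever this lowers the penalized loss by more than a tolerance $\xi$. Such a step may raise the training loss. For $\xi=0$, finitely many base learners and a smooth strictly convex loss, they showed that BLasso converges to the Lasso path. For large classes of base learners they recommended a tolerance proportional to the step size, which their theorem does not cover.

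Reproducing the Lasso path is a means to predicting as well as the Lasso. How much backward correction does that require? In particular, is it enough to undo a step when doing so improves the fit, or must the algorithm sometimes accept a worse fit?

In this paper we answer both questions. We write the tolerance as $\xi=\rho\lambda\epsilon$. For a fixed design with normalized columns, a smooth Lipschitz convex loss and a risk minimizer of bounded $L_1$ norm, the gradient form of BLasso with small steps behaves as follows, where $\delta\asymp\sqrt{\log p/n}$.

| Tolerance | Backward steps that are taken | Worst-case excess risk |
|---|---|---|
| $0<\rho<1$ | downhill and mildly uphill | $O(\delta)$ |
| $\rho=1$ | downhill | exact order $\delta\log(1/\delta)$ |
| $1<\rho\le2$ | steeply downhill | exact order $\delta^{1/\rho}$ |

The lower bounds apply to whole classes of procedures that admit base learners greedily and move downhill along one coordinate at a time. They hold even if the step sizes, the order of revisions and the stopping time are chosen with knowledge of the truth. Within this family, uphill steps are necessary for the Lasso's rate. Allowing them at any fixed fraction of the forward gain is sufficient.

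The same threshold governs sparse least squares. There, under a compatibility condition, the worst-case error jumps from order $\log n/n$ to at least $\sqrt{\log n/n}$ when $\rho$ reaches one.

Earlier negative results concern forward-only algorithms. Vogt (2018) showed that $L_2$Boosting can fail to recover a sparse vector under a restricted nullspace property. Livshitz and Temlyakov (2003) and Klusowski and Siegel (2023) proved lower bounds on the approximation rate of matching pursuit. On the positive side, Luo et al. (2016) obtained rates for $L_2$Boosting under sparse eigenvalue conditions that are in general slower than the Lasso's. Su et al. (2026) obtained the $L_1$ rate on the premise that the stopped estimate has $L_1$ norm comparable to that of the target.

Good rates are also known for methods that rescale or refit all coefficients at once (Barron et al., 2008; Petrova, 2016; Freund et al., 2017). The closest of these is the forward-backward method of Zhang (2011), which deletes a variable when the cost is a fraction of the forward gain. To our knowledge, neither the threshold nor the necessity of uphill steps has been established before.

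Section 2 gives the setting. Section 3 states the algorithm and its upper bounds. Section 4 explains the threshold and gives the matching lower bounds. Section 5 treats least squares, and Section 6 discusses the scope of the results. All proofs are in the Appendix.

## 2. Losses, Risks and the Lasso

### 2.1. Setting

The responses $Y_1,\dots,Y_n$ are independent. The design $X$ is a fixed $n\times p$ matrix with rows $X_i$. Its columns $X^j$ are the base learners, and they satisfy $\|X^j\|_n\le1$, where $\langle u,v\rangle=n^{-1}\sum_iu_iv_i$ and $\|u\|_n^2=\langle u,u\rangle$. The training loss and its negative gradient are

$$L(\beta)=\frac1n\sum_{i=1}^nC(Y_i,X_i\beta),\qquad c(\beta)=-\nabla L(\beta).$$

We call $c_j(\beta)$ the correlation of learner $j$, and write $1_j$ for the $j$th basis vector.

Throughout, $C(y,\cdot)$ is convex with a 1-Lipschitz derivative. Hence $c_j$ is 1-Lipschitz in $\beta_j$, and

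$$L(\beta+s1_j)\le L(\beta)-s\,c_j(\beta)+s^2/2. \tag{1}$$

We call the loss *Lipschitz* if, in addition, $C(y,\cdot)$ is 1-Lipschitz. Examples are the logistic loss and the Huber loss $H(y-f)$, where $H(u)=u^2/2$ for $|u|\le1$ and $H(u)=|u|-1/2$ otherwise.

We assume that the risk $R(\beta)=E\,L(\beta)$ is finite and has a minimizer $\beta^*$. The excess risk is $\mathcal E(\beta)=R(\beta)-R(\beta^*)$. The noise level is

$$\delta_n=\sqrt{2\log(40p)/n}.$$

### 2.2. The Lasso

A vector $\beta$ minimizes $L(\beta)+\lambda\|\beta\|_1$ exactly when

$$\|c(\beta)\|_\infty\le\lambda,\qquad \operatorname{sign}(\beta_j)\,c_j(\beta)=\lambda\quad\text{for }\beta_j\ne0. \tag{2}$$

Forward steps enforce the first condition. They do not enforce the second, because the correlation of a learner selected earlier can drift anywhere in $[-\lambda,\lambda]$. Backward steps limit this drift.

## 3. Boosted Lasso with a Relative Tolerance

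The algorithm has a step size $\epsilon>0$, a relative tolerance $\rho\in(0,2]$ and a stopping level $\lambda_*\ge\epsilon$. Ties are broken arbitrarily.

**BLasso$(\rho)$**

*Step 1 (initialization).* Set $\beta=0$ and $\lambda=\lambda^0=\|c(0)\|_\infty$.

*Step 2 (backward step).* If $\beta\ne0$, find the $j$ with $\beta_j\neq0$ that minimizes $\operatorname{sign}(\beta_j)c_j(\beta)$. If

$$\operatorname{sign}(\beta_j)\,c_j(\beta)<(1-\rho)\lambda-\epsilon, \tag{3}$$

move $\beta_j$ by $\epsilon$ toward zero and repeat Step 2. Otherwise go to Step 3.

*Step 3 (forward step).* If $\|c(\beta)\|_\infty\le\lambda_*$, stop and return $\hat\beta=\beta$. Otherwise replace $\lambda$ by $\min(\lambda,\|c(\beta)\|_\infty)$, choose $j$ maximizing $|c_j(\beta)|$, add $\epsilon\operatorname{sign}(c_j(\beta))$ to $\beta_j$, and return to Step 2.

For $C(y,f)=(y-f)^2/2$ and columns of unit length, these are exactly the steps of Zhao and Yu (2004) with $\xi=\rho\lambda\epsilon$. Indeed, (1) is then an equality, their regularization parameter is $\lambda-\epsilon/2$, and their test reduces to (3). For other losses, BLasso$(\rho)$ uses gradients where they use differences. A constant tolerance corresponds to letting $\rho$ grow as $\lambda$ decreases.

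Our first result is deterministic and does not involve $p$.

**Lemma 1.** *Let $\beta^*$ be any vector, let $B>0$ satisfy $B\ge\|\beta^*\|_1$, and put $x=\max(1,\lambda^0/\lambda_*)$.*

*(a) Let $0<\rho<1$ and $\theta=1-\rho$. Suppose that $\|c(\beta^*)\|_\infty\le\theta\lambda_*/4$ and $\epsilon\le\rho\theta\lambda_*/4$. Then BLasso$(\rho)$ stops within $40B(1+\log_2x)/(\rho\theta\epsilon)$ steps, and*

$$\|\hat\beta\|_1\le3B/\theta,\qquad L(\hat\beta)-L(\beta^*)\le\lambda_*B.$$

*(b) Let $\rho=1+\alpha$ with $0\le\alpha\le1$. Suppose that $\|c(\beta^*)\|_\infty\le\lambda_*/4$ and $\epsilon\le\min(\lambda_*,B)/(2\log(ex))$. Put*

$$\Psi=\frac{(ex)^{\alpha/(1+\alpha)}-1}{\alpha}\quad(\alpha>0),\qquad \Psi=\log(ex)\quad(\alpha=0).$$

*Then BLasso$(\rho)$ stops within $40B\Psi/\epsilon$ steps, and*

$$\|\hat\beta\|_1\le20B\Psi,\qquad L(\hat\beta)-L(\beta^*)\le20\lambda_*B\Psi.$$

Stopping at the noise level turns these bounds into rates. Define

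$$r_\rho(\delta)=\begin{cases}\delta,&0<\rho<1,\\ \delta\log(1/\delta),&\rho=1,\\ \delta^{1/\rho},&1<\rho\le2,\end{cases}\qquad\quad \lambda_*=\begin{cases}4\delta_n/(1-\rho),&\rho<1,\\ 4\delta_n,&\rho\ge1.\end{cases} \tag{4}$$

**Theorem 1.** *Suppose that the loss is Lipschitz, $\|\beta^*\|_1\le B$ with $B\ge1$, and $\delta_n\le1/2$. Run BLasso$(\rho)$ with $\lambda_*$ as in (4) and $\epsilon\le\rho\delta_n^2$. Then, with probability at least $0.9$,*

$$\mathcal E(\hat\beta)\le A_\rho\,B\,r_\rho(\delta_n),$$

*where $A_\rho$ depends only on $\rho$.*

The algorithm does not need to know $B$. For $\rho<1$ it has the Lasso's rate although it satisfies (2) only up to a constant factor.

## 4. The Uphill Backward Step

We first explain the threshold, ignoring terms of order $\epsilon$. When $\lambda$ is about to decrease, the iterate satisfies

$$\|c(\beta)\|_\infty\le\lambda,\qquad(1-\rho)\lambda\le\operatorname{sign}(\beta_j)\,c_j(\beta)\le\lambda\quad\text{for }\beta_j\ne0.$$

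Equivalently, $b=\beta$ minimizes

$$L(b)+(1-\rho/2)\,\lambda\|b\|_1+(\rho/2)\,\lambda\|b-\beta\|_1.$$

Thus the tolerance converts part of the penalty into friction, and $\rho=1$ is the point where the two are equal. By convexity,

$$L(\beta)-L(\beta^*)\le\lambda\|\beta^*\|_1+(\rho-1)\lambda\|\beta\|_1.$$

For $\rho<1$ the last term restrains the size of the model. For $\rho>1$ it permits a feedback: old coefficients keep the loss high, removing that loss requires new coefficients, and these become old in turn.

The next theorem shows that this feedback can occur at full strength, and that no choice of step sizes or revision order prevents it.

**Definition.** Let $0\le\alpha\le1$. Consider a finite or infinite sequence $\beta^0=0,\beta^1,\dots$ and put $\Lambda^t=\min_{u\le t}\|c(\beta^u)\|_\infty$. The sequence is an *$\alpha$-greedy path* if each step changes a single coordinate $j$ with $c_j(\beta^t)\ne0$, and:

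1. $L$ is nonincreasing along the segment from $\beta^t$ to $\beta^{t+1}$;
2. if $\beta^t_j=0$, then $|c_j(\beta^t)|=\|c(\beta^t)\|_\infty$;
3. if $\beta^t_j\ne0$, then $|c_j(\beta^t)|\ge\alpha\Lambda^t$.

So learners enter by the Boosting rule, and they may be revised whenever their slope is at least a fraction $\alpha$ of the level reached. Gradient boosting with a full or shrunken line search is 1-greedy. The 0-greedy paths allow every downhill revision of a single coefficient.

BLasso$(1+\alpha)$ is $\alpha$-greedy. Its parameter $\lambda$ is at least $\Lambda^t$, so (3) gives the third requirement. Each of its steps follows the sign of a correlation larger than $\epsilon$ in absolute value, which gives the first.

**Theorem 2.** *There are absolute constants $B\ge1$ and $\kappa>0$ with the following property. For each $\alpha\in[0,1]$ and all $n\ge n_0(\alpha)$, there is a problem with the Huber loss, $n^{1/3}\le p\le n$ columns of unit length, and a risk minimizer whose only nonzero coefficient equals $B$. With probability at least $1-\exp(-n^{1/12})$, every iterate of every $\alpha$-greedy path on this problem satisfies*

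$$\mathcal E(\beta^t)\ge\kappa\,r_{1+\alpha}(\delta_n).$$

Theorem 1 is therefore sharp for every $\rho\in[1,2]$. Moreover, BLasso$(1+\alpha)$ has the best worst-case rate among all $\alpha$-greedy procedures. The case $\alpha=0$ says that refusing uphill steps costs exactly a logarithmic factor.

The construction is a chain of learners, in the spirit of the hard instances of Nemirovski and Yudin (1983). Each learner in the chain pushes the correlation of its predecessor down until it sits at the threshold for revision, or just short of it. The one correct learner never has the largest correlation, so it is never admitted. An algorithm that waits for the chain to end starts fitting noise first.

## 5. Least Squares Problem

Now let $C(y,f)=(y-f)^2/2$ and $Y=X\beta^*+w$, with independent standard normal errors $w_i$. Let $S$ be the support of $\beta^*$ and $s=|S|\ge1$. The compatibility constant (van de Geer and Bühlmann, 2009) is

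$$\phi^2(M)=\inf\left\{\frac{s\,\|Xh\|_n^2}{\|h_S\|_1^2}:\ h_S\ne0,\ \|h_{S^c}\|_1\le M\|h_S\|_1\right\}.$$

**Theorem 3.**

*(a) Let $0<\rho<1$ and $\theta=1-\rho$. Run BLasso$(\rho)$ with $\lambda_*=4\delta_n/\theta$ and $\epsilon\le\rho\delta_n$. With probability at least $0.95$,*

$$\|X(\hat\beta-\beta^*)\|_n^2\le\frac{25\,s\,\delta_n^2}{\theta^2\,\phi^2(3/\theta)}.$$

*(b) Let $\rho=1+\alpha$ with $0\le\alpha\le1$. For all large $n$ there is a design with $p=n$ columns of unit length, and a target with $s=2$ and $\|\beta^*\|_1=4$, with two properties. First, for each fixed $M\ge1$, $\phi(M)$ is bounded away from zero as $n\to\infty$. Second, with probability tending to one, every iterate of BLasso$(\rho)$, for every $\epsilon\le1/n$ and every $\lambda_*\ge\epsilon$, satisfies*

$$\|X(\beta-\beta^*)\|_n^2\ge\kappa\left(\frac{\log n}{n}\right)^{1/2-\alpha/26},$$

*where $\kappa>0$ is an absolute constant.*

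On the design in (b), every fixed tolerance below one gives error $O(\log n/n)$, by (a). At $\rho=1$ the benefit of sparsity disappears, and beyond it the rate $\sqrt{\log n/n}$ is lost as well.

At $\rho=1$ the lower bound is tight up to a logarithm. This follows from Lemma 1(b) and the identity

$$\tfrac12\|X(\beta-\beta^*)\|_n^2=L(\beta)-L(\beta^*)+c(\beta^*)\cdot(\beta-\beta^*).$$

For the proof of (b) we prescribe the residuals first and read off the learners from them, as is done in lower bounds for matching pursuit (Livshitz and Temlyakov, 2003; Klusowski and Siegel, 2023). We then show that BLasso stays near the prescribed residuals despite the noise. That argument adapts the contraction property of Moreau's (1977) sweeping process, with an extra term that pays for backward steps.

## 6. Discussion and Concluding Remarks

Our results are worst-case statements for fixed designs. The problem in Theorem 2 has some very large responses, which a Lipschitz loss permits. That theorem concerns exact greedy selection and single-coordinate moves, so it does not apply to methods that rescale all coefficients together.

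Two questions about least squares remain open. We have not determined the exact exponent for $\rho>1$, and the constant $1/26$ is not optimized. Also, Theorem 3(b) is proved for BLasso with small steps, and we do not know whether it extends to all $\alpha$-greedy paths.

Under the assumptions of the theorems, our conclusions are the following.

(a) BLasso keeps the Lasso's rates for every fixed relative tolerance in $(0,1)$, with a number of steps that does not depend on the number of base learners beyond the noise level.

(b) For smooth Lipschitz losses, the worst-case cost of tolerance one is exactly a logarithm. For $1<\rho\le2$ the exact rate is $(\log p/n)^{1/(2\rho)}$.

(c) Greedy coordinate procedures cannot match the Lasso on all such problems without sometimes moving uphill on the training loss.

(d) In sparse least squares, the fast rate of BLasso is lost abruptly at the same threshold.

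## A. Appendix: Proofs

Write $\Delta(\beta)=L(\beta)-L(\beta^*)$. By convexity,

$$-\|c(\beta^*)\|_\infty(\|\beta\|_1+B)\ \le\ \Delta(\beta)\ \le\ c(\beta)\cdot(\beta^*-\beta). \tag{5}$$

Below, $\kappa$ denotes a positive absolute constant whose value may change.

### Proof of Lemma 1

If $\lambda^0\le\lambda_*$, then $\hat\beta=0$ and all claims follow from (5), for any $\epsilon$. Otherwise $\lambda>\lambda_*$ throughout the run.

**(a)** Suppose that, for some $\mu\ge\lambda_*$,

$$\|c(\beta)\|_\infty\le\mu,\qquad\operatorname{sign}(\beta_j)\,c_j(\beta)\ge3\theta\mu/4\quad\text{for }\beta_j\ne0. \tag{6}$$

Then (5) gives

$$-\tfrac14\theta\mu(\|\beta\|_1+B)\le\Delta\le\mu B-\tfrac34\theta\mu\|\beta\|_1,$$

so $\|\beta\|_1\le3B/\theta$ and $\Delta\le\mu B$.

Test (3) fails whenever Step 3 is reached. Hence (6) holds at the output with $\mu=\lambda_*$. It also holds with $\mu$ equal to the new $\lambda$ whenever Step 3 sets $\lambda=\|c(\beta)\|_\infty$.

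To count steps, put

$$U=\Delta+(1-\rho/2)\lambda(\|\beta\|_1+B).$$

By (5), $U\ge0$. Lowering $\lambda$ lowers $U$. By (1), a forward step lowers $U$ by at least $\rho\lambda\epsilon/2-\epsilon^2/2\ge\rho\lambda\epsilon/4$. By (1) and (3), a backward step lowers it by at least $\rho\lambda\epsilon/2$.

Start a phase at the first step, and start a new one whenever $\lambda$ falls to at most half of its value at the start of the current phase. There are at most $1+\log_2x$ phases. If a phase starts at level $\mu$, then (6) holds at that moment, so $U\le5\mu B/\theta$. Each step of the phase lowers $U$ by at least $\rho\mu\epsilon/8$. The phase therefore has at most $40B/(\rho\theta\epsilon)$ steps.

**(b)** Put $\ell=\log(ex)$, $\eta=\epsilon/\lambda_*\le1/(2\ell)$ and $a=\alpha+\eta\le3/2$. Note that

$$\Psi=\int_0^{\ell/(1+\alpha)}e^{\alpha u}\,du\ge\tfrac12.$$

Let $T$ be $\epsilon$ times the number of forward steps so far, and let $W=B+aT$. Then $\|\beta\|_1\le T$, and there are no more backward steps than forward steps. By (1) and (3), every step lowers $L$.

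Consider a forward step. Let $g=\|c(\beta)\|_\infty$, let $\lambda$ and $\lambda'=\min(\lambda,g)$ be the old and new levels, and let $\bar g=\max(\lambda,g)$. Then $g=\bar g\lambda'/\lambda$. Since (3) fails, (5) gives

$$\Delta\le gB+(\alpha\lambda+\epsilon)T\le\bar gW.$$

The step lowers $\Delta$ by at least $\epsilon g(1-\eta/2)$. If $\Delta>0$, we may use $\lambda'/\lambda\ge1-\log(\lambda/\lambda')$ to bound the new value by

$$\Delta\exp\left\{-\frac\epsilon W\Big(1-\frac\eta2-\log\frac\lambda{\lambda'}\Big)\right\}. \tag{7}$$

Call a forward step *early* if $\Delta>\lambda_*W$ just before it. The early steps form an initial segment of the forward steps. Fix one, let $T_1,W_1$ be the values just before it, and put $y=\log(W_1/B)$. Over the preceding forward steps,

$$\sum\frac\epsilon W\ge\frac ya,\qquad\sum\frac\epsilon W\log\frac\lambda{\lambda'}\le\frac\epsilon B\log x\le\frac12.$$

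Since $\Delta(0)\le\lambda^0B$, (7) yields

$$y+(1-\eta/2)\,y/a\le\log x+\tfrac12\le\ell.$$

Thus $y/a\le\ell/(1+\alpha)$, and

$$T_1=B\int_0^{y/a}e^{au}\,du\le e^{\eta\ell}B\Psi\le\sqrt e\,B\Psi.$$

The early steps therefore have total length $T'\le\sqrt eB\Psi+\epsilon\le2.65B\Psi$.

Just before the first later forward step, $\Delta\le\lambda_*(B+3T'/2)$. Each later forward step lowers $\Delta$ by at least $3\lambda_*\epsilon/4$, while $\Delta\ge-\lambda_*(B+T)/4$ by (5). Hence

$$T\le\tfrac52B+\tfrac92T'\le17B\Psi.$$

This bounds the norm and the number of steps. At the output, (5) gives $\Delta\le\lambda_*(B+T)\le19\lambda_*B\Psi$. ∎

### Proof of Theorem 1

Since $\beta^*$ minimizes $R$, we have $E\,c(\beta^*)=0$. Hoeffding's inequality gives

$$P\big(\|c(\beta^*)\|_\infty>\delta_n\big)\le2p\,e^{-n\delta_n^2/2}=0.05.$$

Work on the complementary event. By the Cauchy–Schwarz inequality, $\lambda^0\le1$.

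For $\rho<1$, the hypotheses of Lemma 1(a) hold. For $\rho\ge1$, the conclusions of Lemma 1(b) hold trivially if $\lambda^0\le\lambda_*$. Otherwise $\lambda_*<1\le B$ and $\log(ex)\le x\le1/\lambda_*$, so its step size condition follows from $\epsilon\le8\delta_n^2$.

In all cases $x\le1/\delta_n$. Hence there is a deterministic radius $D$, at most a $\rho$-dependent multiple of $Br_\rho(\delta_n)/\delta_n$, such that

$$\|\hat\beta-\beta^*\|_1\le D,\qquad\Delta(\hat\beta)\le\delta_nD.$$

Let $Z$ be the supremum of $\mathcal E(\beta)-\Delta(\beta)$ over $\|\beta-\beta^*\|_1\le D$. Then $Z\ge0$. With independent random signs $\sigma_i$, symmetrization and the contraction inequality for 1-Lipschitz functions (Ledoux and Talagrand, 1991) give

$$EZ\le2D\,E\max_j|\langle\sigma,X^j\rangle|\le2D\sqrt{2\log(2p)/n}\le2D\delta_n.$$

By Markov's inequality, $Z\le40D\delta_n$ with probability at least $0.95$. On both events, $\mathcal E(\hat\beta)\le41D\delta_n$. ∎

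### Proof of Theorem 2

**1. The chain.** Take $n$ large and put

$$m=\lfloor\tfrac14\log_3n\rfloor,\quad\delta=\sqrt{m/n},\quad K=\lfloor(5\delta)^{-1/2}\rfloor+4,\quad a_k=\frac1{10k^2},\quad Q=n^2.$$

Then $na_K^2\ge1$. For $1\le k\le K$ define $u^k$, with coordinates $j=0,\dots,K$, by

$$u^k_0=a_{k+2},\qquad u^k_j=-\alpha a_{k+2}\ \ (1\le j<k),\qquad u^k_k=a_k,\qquad u^k_j=\frac{a_{j-1}+a_j}2\ \ (j>k).$$

Set $u^{K+1}=0$, $d^k=u^k-u^{k+1}$ and $e_k=d^k_0$. Then $d^k_j=-\alpha e_k$ for $1\le j<k$, and $d^k_j=0$ for $j>k+1$. For $k<K$,

$$e_k=a_{k+2}-a_{k+3},\qquad d^k_k=a_k+\alpha a_{k+3},\qquad d^k_{k+1}=\frac{a_k-a_{k+1}}2.$$

Also $e_K=a_{K+2}$ and $d^K_K=a_K$.

Let $n_k=\lceil8na_k^2\rceil\le9na_k^2$ and $\tau_k=4n_k/n=O(k^{-4})$. Both $e_k$ and $d^k_{k+1}$ are at least $\kappa k^{-3}$, and $d^k_k\le2a_k$. We can therefore fix an absolute constant $B\ge1$ such that

$$e_kB\ge2\tau_k\quad(k\le K),\qquad d^k_{k+1}\,\frac{e_{k+1}B}{2d^{k+1}_{k+1}}\ge\tau_k\quad(k<K). \tag{8}$$

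Put $b^*=B1_0$. For each $k$ take $2n_k$ *chain observations* with feature vector $z^k=nd^k/(2n_k)$. Half of them have response $z^k\cdot b^*-1$, and half have response $Q$. There are at most $n/5$ chain observations. On them, feature $j$ has squared length

$$\sum_k\frac{n(d^k_j)^2}{2n_k}\le\frac1{16}\sum_k\Big(\frac{d^k_j}{a_k}\Big)^2\le\frac7{16}.$$

Here we used $d^j_j\le2a_j$, $d^{j-1}_j\le a_{j-1}/2$, $e_K\le a_K$, and $e_k\le2a_k/(k+2)$ for $k<K$.

**2. The noise and the learners.** Take $G=\lceil n^{1/3}\rceil$ further groups of $m$ observations, with independent responses uniform on $\{-Q,0,Q\}$. Let $\gamma=1/2$ if $\alpha=0$, and $\gamma=0$ otherwise. There are three kinds of learners.

- Noise learner $l$ equals $1/\delta$ on group $l$ and zero elsewhere. It has unit length.
- Learner $0$ is chain feature $0$.
- Learner $(j,l)$, for $1\le j\le K$ and $1\le l\le G$, is chain feature $j$ plus $\gamma$ times noise learner $l$.

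We bring each learner of the last two kinds to unit length by giving it a common value on two private observations, with responses $Q$ and $-Q$. This uses $o(n)$ observations. All remaining observations have zero features and zero response. Then $n^{1/3}\le p\le n$ and $\delta\asymp\delta_n$.

Let $b_0$ be the coefficient of learner $0$, and let $b_j=\sum_l\beta_{(j,l)}$. On the ball $\|\beta\|_1\le n$, all fitted values are at most $n^{3/2}\le Q-1$ in absolute value. There the private observations contribute a constant to $L$. The chain observations contribute a constant plus

$$F(b)=\sum_{k=1}^K\int_0^{v_k}\omega(v/\tau_k)\,dv,\qquad v_k=d^k\cdot(b^*-b),\qquad\omega(v)=\min(1,\max(0,v)).$$

The negative gradient of $F$ is $\bar c=\sum_k\omega(v_k/\tau_k)\,d^k$.

Let $\beta^*$ put weight $B$ on learner $0$ and nothing elsewhere. The loss on the nonrandom observations is convex and has zero gradient at $\beta^*$, so it is minimized there. Let $f_l$ be the fitted value on group $l$. Since $H(Q-f)+H(Q+f)\ge2H(Q)$, the random observations contribute at least

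$$\frac{\delta^2}3\sum_lH(f_l)\ \ge\ \frac{\delta^2}3\sum_l|f_l|-\frac{G\delta^2}6 \tag{9}$$

to $R(\beta)-R(\beta^*)$, for every $\beta$. In particular, $\beta^*$ minimizes the risk.

Call a group *lucky* if all its responses equal $Q$. A lucky group exists except with probability $(1-3^{-m})^G\le\exp(-n^{1/12})$. Assume from now on that one exists.

Let $\zeta_l$ be the correlation of noise learner $l$, so $|\zeta_l|\le\delta$. On the ball, $\zeta_l=\delta$ for a lucky group, and $\zeta_l=-\delta$ for a group whose responses all equal $-Q$. Any other group has $|\zeta_l|<\delta$ as long as $f_l=0$. Learner $(j,l)$ has correlation $\bar c_j+\gamma\zeta_l$.

**3. The shape of an $\alpha$-greedy path.** Join the iterates by segments, and follow the path until it first reaches $\|\beta\|_1=n$. Put $T_j=b_1+\dots+b_j$, $T=T_K$ and $W_j=B+\alpha T_j$. When $b_0=0$,

$$v_j=e_jW_{j-1}-d^j_jb_j-d^j_{j+1}b_{j+1},$$

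where the last term is absent for $j=K$.

Say that $b$ is in *stage $k$* if $b_0=0$, $b_j=0$ for $j>k+1$, and

$$v_j\le0\quad(1\le j<k),\qquad v_j\ge\tau_j\quad(j>k), \tag{10}$$

$$d^j_jb_j>e_jW_{j-1}-\tau_j\quad(1\le j\le k). \tag{11}$$

We prove the following by induction along the path.

- The path is always in a stage $k\le K-3$, and $k$ never decreases.
- The coefficients $\beta_{(j,l)}$ only increase. If $\gamma>0$, they are nonzero only for lucky $l$.
- Noise learners move only when $|\zeta_l|=\delta$, and only away from zero.

By (8), the origin is in stage $0$. In stage $k\ge1$, (10) shows that $\bar c$ is a convex combination of $u^k$ and $u^{k+1}$. In stage $0$, $\bar c=u^1$. Consequently,

$$\begin{aligned}&\bar c_{k+1}\ge a_{k+1},&&0\le\bar c_j<a_{k+1}\quad(j=0\text{ or }j>k+1),\\&\bar c_j\ge-\alpha a_{k+2}\quad(1\le j\le k),\qquad&&\bar c_j\le0\quad(1\le j<k).\end{aligned} \tag{12}$$

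Thus $\|c\|_\infty\ge\max(\delta,\,a_{k+1}+\gamma\delta)$. Since the stage has never decreased, $\Lambda^t\ge a_{k+1}$.

*Which moves are allowed.* A new noise learner must have $|\zeta_l|=\delta$, and its correlation stays constant afterwards. Learner $0$ cannot be admitted, by (12).

A new learner $(j,l)$ must have $|\bar c_j|\ge a_{k+1}$. By (12), $j\in\{k,k+1\}$ and $\bar c_j>0$. Comparison with a lucky copy of the same feature gives $\gamma\zeta_l=\gamma\delta$, so the move is an increase.

An old learner $(j,l)$ has correlation at least $-\alpha a_{k+2}$. This is nonnegative if $\alpha=0$, and exceeds $-\alpha\Lambda^t$ if $\alpha>0$. Its coefficient therefore cannot decrease. If $\alpha>0$ and $j<k$, its correlation is nonpositive, so it cannot increase either.

*The effect of these moves.* Increasing $b_k$ preserves (10) and (11). When $\alpha=0$, so does increasing $b_j$ for $j<k$.

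Increasing $b_{k+1}$ preserves stage $k$ unless $v_{k+1}$ falls below $\tau_{k+1}$. In that case (11) holds for $j=k+1$, because $b_{k+2}=0$. By (8), $b_{k+1}>e_{k+1}B/(2d^{k+1}_{k+1})$. If $k\ge1$, then (11) for $j=k$ and (8) give

$$v_k<\tau_k-d^k_{k+1}b_{k+1}\le0.$$

So the path is now in stage $k+1$.

Finally, passing from stage $k\ge1$ to stage $k+1$ requires that some learner $(k+1,l)$ was admitted during stage $k$. At that time $\delta\le\bar c_{k+1}+\gamma\delta\le a_k+\delta/2$. Hence $k\le(5\delta)^{-1/2}$, and $k+1\le K-3$. This completes the induction.

**4. The risk inside the ball.** Uniformly in $\alpha$, for $j<K$,

$$\frac{e_j}{d^j_j}=\frac2{(1+\alpha)j}+O(j^{-2}),\qquad\frac{\tau_j}{d^j_j}=O(j^{-2}).$$

In stage $k$, (8) and (11) therefore give, for $1\le j\le k$,

$$b_j\ge\frac\kappa j,\qquad b_j\ge W_{j-1}\Big(\frac2{(1+\alpha)j}-O(j^{-2})\Big).$$

Since $W_j=W_{j-1}+\alpha b_j\ge W_{j-1}$, it follows that

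$$T\ge\kappa\log(k+1),\qquad B+\alpha T\ge\kappa(k+1)^{2\alpha/(1+\alpha)}.$$

For $j\ge k+2$ we have $v_j=e_j(B+\alpha T)\ge2\tau_j$, so the $j$th term of $F$ is at least $v_j/2$. These $e_j$ sum to $a_{k+4}$. Hence

$$F(b)\ge\tfrac12a_{k+4}(B+\alpha T)\ge\kappa(k+1)^{-2/(1+\alpha)}. \tag{13}$$

If $\alpha>0$, then $k+1\le K=O(\delta^{-1/2})$ gives $\mathcal E\ge F(b)\ge\kappa\delta^{1/(1+\alpha)}$.

If $\alpha=0$, then $\sum_l|f_l|\ge T/(2\delta)$. Adding (9) and (13),

$$\mathcal E\ge\kappa(k+1)^{-2}+\kappa\delta\log(k+1)-G\delta^2/6.$$

The last term is $o(\delta)$. If $k+1\le\delta^{-1/4}$, the first term is at least $\kappa\delta^{1/2}$. Otherwise the second is at least $\kappa\delta\log(1/\delta)$. In both cases $\mathcal E\ge\kappa\delta\log(1/\delta)$.

**5. The risk after the boundary is reached.** Suppose that the path reaches $\|\beta\|_1=n$. At the first such point, the noise learners have total weight $n-T$, and

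$$L(\beta)-L(0)=F(b)-F(0)-\gamma\delta T-\delta(n-T).$$

If $\alpha=0$, all $d^k$ are nonnegative, so $F(b)\le F(0)$. If $\alpha>0$, then $\gamma=0$, and $F(b)\le F(0)$ because each step is downhill. In that case $F(0)\le a_3B$ and (13) also give $T=O(1/(\alpha\delta))=o(n)$. In both cases,

$$L(\beta)\le L(0)-\delta n/2.$$

Since $L$ never increases, every later iterate satisfies $\Delta\le F(0)-\delta n/2$. On the other hand, $\Delta\ge-\delta^2\sum_l|f_l|$ for every $\beta$, because $H$ is 1-Lipschitz and $\beta^*$ minimizes the loss on the nonrandom observations. By (9), every later iterate has $\mathcal E\ge1$ when $n$ is large. ∎

### Proof of Theorem 3

**(a)** With probability at least $0.95$, $\|c(\beta^*)\|_\infty\le\delta_n=\theta\lambda_*/4$. Then Lemma 1(a) applies, and the output satisfies (6) with $\mu=\lambda_*$. For $h=\hat\beta-\beta^*$,

$$\|Xh\|_n^2=\big(c(\beta^*)-c(\hat\beta)\big)\cdot h\le\tfrac54\lambda_*\|h_S\|_1-\tfrac12\theta\lambda_*\|h_{S^c}\|_1.$$

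We finish as in the usual Lasso argument (Bickel et al., 2009). The display gives $\|h_{S^c}\|_1\le(3/\theta)\|h_S\|_1$. Hence

$$\|Xh\|_n^2\le\tfrac54\lambda_*\sqrt s\,\|Xh\|_n/\phi(3/\theta),$$

which is the claim.

**(b) 1. The prescribed residuals.** Put

$$q=\frac19,\qquad g=1+\frac\alpha5,\qquad A=\frac{g(1+g)}{1-gq}<4,\qquad K=\lceil\log n\rceil.$$

Choose $r_0,\dots,r_K\in\mathbb R^n$ with

$$\langle r_j,r_k\rangle=Ag^jq^k\quad(j<k),\qquad\|r_k\|_n^2=(A/g-1)(gq)^k. \tag{14}$$

To see that such vectors exist, divide entry $(j,k)$ by $(gq)^{(j+k)/2}$. The resulting matrix is

$$A\big(t^{|j-k|}\big)_{j,k}-(A-A/g+1)I,\qquad t=\sqrt{q/g}\le1/3.$$

The matrix $(t^{|j-k|})$ has eigenvalues at least $(1-t)/(1+t)\ge1/2$. The normalized matrix therefore has eigenvalues at least

$$A\Big(\frac1g-\frac12\Big)-1=\frac{g(11/9-g)}{2-2g/9}\ge\frac1{90}. \tag{15}$$

Put $x_0=r_0/4$ and $x_j=(r_{j-1}-r_j)/g^j$ for $1\le j\le K$. By (14),

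$$\frac{\langle r_k,x_j\rangle}{q^k}=\begin{cases}-(g^2-1)/(1-gq)\in[-\alpha,0],&1\le j<k,\\ 1,&j\in\{k,k+1\},\ j\ge1,\\ A(1-q)q^{j-k-1}g^{k-j}\in[0,1],&j\ge k+2.\end{cases}$$

For $j=0$ the ratio lies in $[0,1]$. Also $\|x_j\|_n^2\le8/9$ for every $j$.

Define $\tilde r(\lambda)$ for $\lambda\ge q^K$ by $\tilde r(q^k)=r_k$ and linear interpolation, with $\tilde r(\lambda)=r_0$ for $\lambda\ge1$. Then

$$-\alpha\lambda\le\langle\tilde r(\lambda),x_j\rangle\le\lambda\quad\text{for all }j. \tag{16}$$

As $\lambda$ decreases through $[q^k,q^{k-1}]$, the vector $\tilde r$ moves in direction $-x_k$, and $\langle\tilde r,x_k\rangle=\lambda$. In particular its norm decreases. Let $\nu=\log_9g$, so that $\alpha/13\le\nu\le1/12$. Since $A/g-1\ge1$, (14) gives

$$\|\tilde r(\lambda)\|_n^2\ge\tfrac19\min(\lambda,1)^{1-\nu}. \tag{17}$$

**2. The design.** Choose $z_0,\dots,z_K$ orthogonal to each other and to all $r_k$, with $\|z_j\|_n^2=1-\|x_j\|_n^2\ge1/9$. The *signal columns* are the $2K+2$ unit vectors $x_j\pm z_j$. Let $V$ be their span and $P$ the projection onto $V$. The remaining columns form an orthonormal basis of $V^\perp$. Let $\beta^*$ put weight $2$ on each of $x_0\pm z_0$, so that $X\beta^*=r_0$.

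To bound $\phi(M)$, take $h$ with $\|h_S\|_1=1$ and $\|h_{S^c}\|_1\le M$. Let $y_j$ be the sum of its coefficients on $x_j\pm z_j$. Either the sum or the difference of its two coefficients on $S$ has absolute value one. If the difference does, then $\|Xh\|_n\ge\|z_0\|_n\ge1/3$.

Otherwise we may assume $y_0=1$. For large $n$, there is an index $1\le J\le\lceil8M\rceil\le K$ with $|y_J|\le1/8$. In $\sum_jy_jx_j$, the coefficients of $r_0,\dots,r_{J-1}$ sum to $1/4+y_J/g^J\ge1/8$. So one of them is at least $1/(8J)$, and (15) gives

$$\|Xh\|_n^2\ge\frac{9^{-J}}{90\,(8J)^2}.$$

This is bounded below in terms of $M$ alone.

**3. The noise.** Let $\delta=\frac14\sqrt{\log n/n}$, which exceeds $q^K$ for large $n$. With probability tending to one, the following three events occur.

- $L(0)\le3$.
- $\|Pw\|_n^2\le(\log n)^2/n$.
- At least $n^{3/4}$ columns in $V^\perp$ have $|\langle w,X^j\rangle|\ge2\delta$.

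The first holds because $\|r_0\|_n^2<1.6$, and the second because $\dim V=O(\log n)$. For the third, the inner products are independent, and each exceeds $2\delta$ in absolute value with probability $n^{-1/8-o(1)}$. We work on these events.

**4. Iterates with $\lambda\ge\delta$.** Let $N$ be the total absolute value of the negative coefficients on signal columns. Put

$$u=P(Y-X\beta)-\tilde r(\lambda),\qquad U=\tfrac12\|u\|_n^2+(1-\alpha)\lambda N.$$

Regard the initialization as lowering $\lambda$ from $\max(1,\lambda^0)$ to $\lambda^0$. Before this is done, $U=\|Pw\|_n^2/2$.

Lowering $\lambda$ does not increase $U$. Indeed, $\|c(\beta)\|_\infty\le\lambda$ throughout the lowering, and $x_k$ is the average of two columns. Hence $\langle u,x_k\rangle\le0$ while $u$ moves in direction $x_k$.

Steps on columns in $V^\perp$ do not change $U$. Consider a step on a signal column with correlation $c$. Let $\tilde c$ be the inner product of that column with $\tilde r(\lambda)$, so that $\tilde c\in[-\alpha\lambda,\lambda]$ by (16). A step of $\pm\epsilon$ changes $\|u\|_n^2/2$ by $\mp\epsilon(c-\tilde c)+\epsilon^2/2$. There are four cases.

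| Step | Condition | $\mp(c-\tilde c)$ is at most | Change in $N$ is at most |
|---|---|---|---|
| forward, $+\epsilon$ | $c\ge\lambda$ | $0$ | $0$ |
| forward, $-\epsilon$ | $c\le-\lambda$ | $-(1-\alpha)\lambda$ | $\epsilon$ |
| backward, $-\epsilon$ | $c<-\alpha\lambda$ | $0$ | $0$ |
| backward, $+\epsilon$ | $c>\alpha\lambda$ | $(1-\alpha)\lambda$ | $-\epsilon$ |

In each case $U$ increases by at most $\epsilon^2/2$.

While $\lambda\ge\delta$, each forward step lowers $L$ by at least $\epsilon\delta/2$. Backward steps also lower $L$, and they are no more numerous than forward steps. So there are at most $12/(\epsilon\delta)$ steps. Since $\epsilon\le1/n$,

$$\|u\|_n^2\le\|Pw\|_n^2+12\epsilon/\delta=o(\delta).$$

Now $PX(\beta-\beta^*)=Pw-u-\tilde r(\lambda)$. By (17),

$$\|X(\beta-\beta^*)\|_n^2\ge\kappa\,\delta^{1-\nu}\ge\kappa\,\delta^{1-\alpha/13}.$$

**5. Iterates with $\lambda<\delta$.** When $\lambda$ first falls below $\delta$, all correlations are smaller than $\delta$ in absolute value. For a column in $V^\perp$, the correlation $c_j=\langle w,X^j\rangle-\beta_j$ changes only through steps on that column, and each such step reduces $|c_j|$. From then on, therefore, at least $n^{3/4}$ of these columns have $|\beta_j|\ge\delta$. Hence, for large $n$,

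$$\|X(\beta-\beta^*)\|_n^2\ge n^{3/4}\delta^2\ge\delta^{1-\alpha/13}.$$

Together with the previous case, this proves (b). ∎
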